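\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{complete}{Theorem 1 (Complete version)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\val}{\mathrm{val}}
\newcommand{\field}{\mathbb{F}}
\newcommand{\MWPM}{\mathsf{MWPM}}
\newcommand{\Refine}{\textsc{Refine}}

\title{Exact Weighted and Unweighted Matchings in General Graphs\\ in the Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall [DISC'16] computed the size of a maximum matching in the congested clique model at essentially the cost of one matrix product, and asked whether a perfect matching can be found equally fast. This paper studies the search problem with and without weights. Our main result is a randomized $\tilde O(\sqrt n)$-round algorithm that finds an exact minimum-weight perfect matching, or an exact maximum-weight matching, in any $n$-vertex graph with polynomially bounded integer weights. To our knowledge this is the first algorithm for general graphs with a sublinear number of rounds. It uses unrestricted local computation, as the model permits. For unweighted general graphs we find a maximum matching in $n^{1-2/\omega+o(1)}\le n^{1/9+o(1)}$ rounds with high probability, which answers Le Gall's question. As applications we obtain $\tilde O(\sqrt n)$-round algorithms, again with polynomially bounded weights, for minimum $T$-joins and for Christofides' approximation of the metric traveling salesman problem.
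\end{abstract}

\section{Introduction}
\paragraph{Background.}
In the congested clique model, every pair among $n$ nodes can exchange $O(\log n)$ bits per synchronous round, and local computation is free. An input graph on the same $n$ vertices is given by telling each node its incident edges and their weights. Any problem can be solved in $O(n)$ rounds by collecting the graph, so the first question about a problem is whether it can be solved polynomially faster.

Censor-Hillel et al.~\cite{CH15} showed that two $n\times n$ matrices can be multiplied in $n^{1-2/\omega+o(1)}$ rounds, where $\omega$ is the exponent of matrix multiplication. It is now known that $\omega\le 9/4$ over every field \cite{OAImm,ABZ26}. Le Gall~\cite{LG16} extended the bound of \cite{CH15} to the rank of a matrix, and hence to the number of edges in a maximum matching. He left open the problem of finding the edges of a perfect matching.

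Weights are a more serious obstacle. Algebraic algorithms encode weights as degrees of polynomials and pay a factor polynomial in the largest weight (see, e.g., \cite{CGS15}). For bipartite graphs one can use flows instead, and the interior-point algorithm of Forster and de Vos~\cite{FV22} gives $\tilde O(\sqrt n)$ rounds. This does not extend to general graphs, whose linear program has a constraint for every odd set of vertices. Sampling methods handle these constraints, but give approximate solutions \cite{AG18,Assadi24}. For exact solutions, Cheng et al.~\cite{CJSY26} gave a two-party protocol with $\tilde O(n^{3/2})$ bits for the unweighted problem, and almost-optimal centralized algorithms for that problem were found recently \cite{OAImatch,LLZ26}. We know of no previous $o(n)$-round algorithm for exact weighted matching in general graphs.

\paragraph{Our results.}
Our main result brings general graphs to the bound that \cite{FV22} gives for bipartite graphs.

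\begin{theorem}[Simplified version]\label{th:weighted}
In the congested clique model, a maximum-weight matching, and a minimum-weight perfect matching if one exists, can be found with high probability in $\tilde O(\sqrt n)$ rounds in any $n$-vertex graph with integer weights of absolute value $n^{O(1)}$.
\end{theorem}

The nodes gradually publish a set $H$ of $\tilde O(n^{3/2})$ edges. In each step they solve the problem on $H$ locally. The resulting dual solution may violate unpublished edges, so they move only part of the way towards it. The difficulty is to bound the number of steps.

For each scale of slack, we group the edges whose slack is below that scale into clusters of minimum degree $d\approx\sqrt n$. We show that a step blocked by one edge of a cluster makes progress on many others. Roughly speaking, the sum of the logarithms of the degrees drops by $d/\mathrm{polylog}(n)$, which can happen only $\tilde O(n/d)$ times. If the dual had only vertex variables, this would follow by looking at their level sets. Odd sets break the argument, since an odd set can cut through a cluster without giving slack to any edge. We treat them in two ways. An odd set that cuts off few vertices of the cluster acts on most edges like a collection of vertex variables. For the other odd sets we deliberately lower the dual variables, which gives slack to all the edges crossing them. The total price of these changes is a small fraction of the duality gap.

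Several ingredients come from earlier work. Doubling the sampling probability of a violated constraint is due to Clarkson~\cite{Clarkson95}, and was used for approximate matching by Assadi~\cite{Assadi24}. Giving up the dual variable of a blossom at a controlled price is related to the liquidation of Duan, Pettie and Su~\cite{DPS18}. Turning a blocked step into progress is the principle of rescaling algorithms for linear programming \cite{Chubanov15}, and expanding clusters are central to combinatorial flow algorithms for dense graphs \cite{BBST24}. Our contribution is the bound on the number of steps in the presence of arbitrary nested odd sets (Proposition~\ref{prop:steps}), and the exact algorithm built on it.

Our second result answers the question of \cite{LG16}.

\begin{theorem}\label{th:unweighted}
In the congested clique model, a maximum matching of an unweighted $n$-vertex graph can be found with high probability in $n^{1-2/\omega+o(1)}$ rounds.
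\end{theorem}

This is the distributed counterpart of Sankowski's parallel algorithm with $O(n^\omega)$ processors \cite{Sankowski08}, which also relies on polynomial matrices of degree one. We give a short direct proof. As in \cite{KUW86}, each iteration settles a constant fraction of the edges, and the analysis uses the threshold argument of the isolation lemma \cite{MVV87}. We do not know whether the bound of Theorem~\ref{th:unweighted} can be reached in the weighted case.

\paragraph{Applications of our results.}
Weighted matching in general graphs is the main subroutine of several classical algorithms. Table~\ref{table} lists the consequences, which are proved in Section~\ref{sec:appli}. That section also derives an $\tilde O(n^{3/2})$-round algorithm for exact weighted matching in the CONGEST model.

\begin{table}[ht]
\centering
\caption{Randomized round complexities in the congested clique model. Graphs need not be bipartite, and weights are polynomially bounded integers (positive in the last two rows).}\label{table}
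\vspace{2mm}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|ll|l|}\hline
Problem&Round complexity&&Previously\\\hline
Minimum-weight perfect matching&$\tilde O(\sqrt n)$&Th.~\ref{th:weighted}&$O(n)$\\
Maximum-weight matching&$\tilde O(\sqrt n)$&Th.~\ref{th:weighted}&$O(n)$\\
Maximum matching&$n^{1-2/\omega+o(1)}$&Th.~\ref{th:unweighted}&size only \cite{LG16}\\
Minimum-weight $T$-join&$\tilde O(\sqrt n)$&Cor.~\ref{cor:join}&$O(n)$\\
$3/2$-approximate metric TSP&$\tilde O(\sqrt n)$&Cor.~\ref{cor:join}&---\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
The set of nodes is $V=\{0,\ldots,n-1\}$. A word has $O(\log n)$ bits, $\log$ is in base two, and $\tilde O$ hides factors polylogarithmic in $n$. ``With high probability'' means with probability at least $1-n^{-c}$, for any desired constant $c$. For $S\subseteq V$ we write $\delta(S)$ for the set of pairs with exactly one end in $S$. For a function $w$ on edges and a set of edges $M$ we write $w(M)=\sum_{e\in M}w(e)$. Inequalities between such functions hold edge by edge.

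\paragraph{Announcements in the congested clique model.}
Our weighted algorithm communicates only through \emph{batches} of announcements. In a batch every node has a list of words, and all nodes must learn all the lists.

\begin{lemma}\label{lem:batch}
A batch with $N=n^{O(1)}$ words in total takes $O(1+N/n)$ rounds.
\end{lemma}
\begin{proof}
The nodes broadcast the lengths of their lists and number all the words consecutively. Word $i$ is sent to node $i\bmod n$, which broadcasts it. In each of these two stages a link carries at most $\lceil N/n\rceil$ words in each direction.
\end{proof}

A cut sparsifier can be computed and made public in polylogarithmically many rounds in which each node broadcasts one word. We use this in the following form.

\begin{lemma}[\cite{FV22}, see also \cite{AGM12}]\label{lem:sparsifier}
Suppose that each node knows its incident edges in an edge set $X$. With $\tilde O(1)$ batches of $\tilde O(n)$ words, all nodes obtain the same function $\tilde c$ such that, with high probability, $|X\cap\delta(S)|\le \tilde c(S)\le 2|X\cap\delta(S)|$ for all $S\subseteq V$.
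\end{lemma}

\paragraph{The weighted matching problem.}
We will solve the following problem, where $n\ge 6$ is even and $W=n^{O(1)}$.\vspace{2mm}

\noindent$\MWPM(n,W)$ --- Minimum-Weight Perfect Matching

\noindent\hspace{3mm} Input: weights $w(e)\in\{0,\ldots,W\}$ on the complete graph on $V$ (both ends of $e$ have $w(e)$)

\noindent\hspace{3mm} Output: a perfect matching of minimum weight (each node has the whole matching)\vspace{2mm}

Both problems of Theorem~\ref{th:weighted} reduce to this one. For minimum-weight perfect matching, shift the weights to be nonnegative and give each missing edge a weight larger than that of any matching of the graph. For maximum-weight matching, add a simulated vertex if $n$ is odd and give weight zero to missing and negative edges. Then replace $w$ by $W-w$, where $W$ is the largest weight, and discard the missing and negative edges from the solution.

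\paragraph{Duality.}
An \emph{odd set} is a set $B\subseteq V$ of odd size with $3\le|B|\le n-3$.

\begin{definition}
A \emph{dual} $\phi=(y,z)$ consists of a real number $y_v$ for each vertex and a real number $z_B\ge0$ for each odd set. We write
\[
\phi(uv)=y_u+y_v+\sum_{B:\,uv\in\delta(B)}z_B,
\qquad
\val(\phi)=\sum_v y_v+\sum_B z_B .
\]
The \emph{blossoms} of $\phi$ are the sets with $z_B>0$. The dual is \emph{simple} if its coefficients are multiples of $1/2$ and any two of its blossoms are disjoint or nested.
\end{definition}

A perfect matching $M$ has an edge leaving every odd set, so every dual satisfies
\begin{equation}\label{eq:weak}
\phi(M)\ge\val(\phi).
\end{equation}

\begin{lemma}[\cite{Edmonds65,CM78}]\label{lem:duality}
For any integer weights $c$ on the complete graph on $V$, there is a simple dual $\phi\le c$ whose value is the minimum of $c(M)$ over all perfect matchings $M$.
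\end{lemma}

\begin{lemma}\label{lem:bounded}
Let $K>0$. If $\phi\le K$ and $\val(\phi)\ge -Kn$, then every coefficient of $\phi$ has absolute value at most $12Kn$.
\end{lemma}
\begin{proof}
Every odd set has $|\delta(B)|\ge 3(n-3)\ge\frac32(n-1)$. Hence
\[
\frac{Kn}{2}\ge\frac1{n-1}\sum_e\phi(e)\ge\val(\phi)+\frac12\sum_Bz_B .
\]
This gives $\sum_B z_B\le 3Kn$, and so $\sum_v y_v\ge-4Kn$. Summing $y_u+y_v\le K$ over $v\ne u$ gives $(n-2)y_u\le5Kn$, and so $y_u\le 8K$. The lower bound on $\sum_vy_v$ then gives $y_u\ge-12Kn$.
\end{proof}

\section{Weighted Matchings in the Congested Clique Model}\label{sec:weighted}
This section proves the following form of our main result. The simplified version follows from it by Lemma~\ref{lem:batch}.

\begin{complete}
For $W=n^{O(1)}$, the problem $\MWPM(n,W)$ can be solved with high probability using $\tilde O(\sqrt n)$ batches that contain $\tilde O(n^{3/2})$ words in total.
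\end{complete}

A \emph{state} is a pair $(M,\phi)$, where $M$ is a perfect matching and $\phi\le w$ is a simple dual. It is known to all nodes, together with the weights of the edges of $M$. Its \emph{gap} is $\lceil w(M)-\val(\phi)\rceil$. The algorithm proceeds in phases that reduce the gap.

\begin{proposition}\label{prop:phase}
Given a state with gap $\Gamma$, where $16n\le\Gamma\le nW$, a state with gap at most $2\Gamma/3$ can be computed with high probability using $\tilde O(\sqrt n)$ batches and $\tilde O(n^{3/2})$ words.
\end{proposition}

We fix the parameters
\[
d=16\lceil\sqrt n\rceil,\qquad R=\lceil\log n\rceil .
\]

\subsection{Clusters}\label{sub:clusters}
Let $X$ be a graph on $V$ that loses edges over time. We maintain a public partition of $V$ into \emph{clusters}, initially $\{V\}$, which is only ever refined. An edge is \emph{inner} if it is currently in $X$ and both its ends lie in one cluster. The set of inner edges can only shrink. We write $\deg(a)$ for the number of inner edges at a vertex $a$.

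The procedure \Refine{} repeats the following two operations.
\begin{itemize}
\item[(A)] Every vertex $a$ of a non-singleton cluster with $\deg(a)<2d$ announces itself. All these vertices become singleton clusters.
\item[(B)] Lemma~\ref{lem:sparsifier} is applied to the inner edges. If some cluster $C$ has a subset $S$ with $d/16\le|S|\le|C|/2$ and $\tilde c(S)<2d|S|$, then one such cluster is split into $S$ and $C\setminus S$.
\end{itemize}
It stops after an iteration in which (A) affects fewer than $d$ vertices and (B) splits nothing. The set $S$ is found locally by exhaustive search. Here and below, all nodes break ties by the same fixed rule. We assume from now on that all cut estimates are correct.

\begin{lemma}\label{lem:refine}
Suppose that \Refine{} is called $\tau$ times, and that $X$ loses edges between the calls.
\begin{itemize}
\item[(i)] After each call, every non-singleton cluster $C$ has $\deg(a)\ge d$ for all $a\in C$, and so $|C|>d$. Moreover, at least $d|S|$ inner edges leave any $S\subseteq C$ with $d/16\le|S|\le|C|/2$.
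\item[(ii)] The calls perform at most $\tau+17n/d$ iterations in total.
\item[(iii)] At most $2dn\log n$ edges are ever in $X$ without being inner.
\end{itemize}
\end{lemma}
\begin{proof}
A vertex of a non-singleton cluster had at least $2d$ inner edges before the last execution of (A), and lost fewer than $d$ of them. Together with the test in (B), this proves (i).

Operation (A) affects $d$ or more vertices at most $n/d$ times. The sets created by (B) form a binary tree under inclusion, with root $V$, whose leaves are disjoint and have size at least $d/16$. There are thus at most $16n/d$ splits, which proves (ii).

View (A) as detaching single vertices one at a time. Every change then detaches from a cluster a set $S$ of at most half its size, and cuts fewer than $2d|S|$ inner edges. A vertex lies in the detached set at most $\log n$ times, so
\begin{equation}\label{eq:detach}
\sum_{S\text{ detached}}|S|\le n\log n .
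\end{equation}
This proves (iii).
\end{proof}

We next classify odd sets by the way they meet a cluster.

\begin{definition}
Let $C$ be a non-singleton cluster after a call to \Refine. The \emph{sides} of an odd set $B$ in $C$ are $C\cap B$ and $C\setminus B$. A side is \emph{small} if it has at most $d/8$ vertices. The set $B$ is \emph{large for} $C$ if neither side is small. A pair of vertices of $C$ is \emph{$\phi$-close} if it is contained in a small side of a blossom of $\phi$.
\end{definition}

Since $|C|>d$, an odd set that is not large has exactly one small side, which may be empty.

\begin{lemma}\label{lem:close}
Let $\phi$ be a simple dual. After each call to \Refine, every vertex belongs to at most $d/8$ $\phi$-close pairs. Over all the calls, at most $dn\log n$ distinct pairs are $\phi$-close.
\end{lemma}
\begin{proof}
The blossoms are disjoint or nested, so two of their sides are disjoint, are nested, or cover $C$. Two small sides cannot cover $C$. The small sides containing a given vertex therefore form a chain, which proves the first claim.

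Clusters only shrink, so a close pair stays close for as long as its ends share a cluster. When a set $S$ is detached, any formerly close pair that it separates was thus close after the previous call. There are at most $|S|d/8$ such pairs. At most $nd/8$ close pairs are never separated. The second claim now follows from (\ref{eq:detach}).
\end{proof}

The last lemma says that a cut with two large sides carries many edges relative to the degrees. This remains true when a sparse set of edges is ignored.

\begin{lemma}\label{lem:cut}
Let $C$ be a non-singleton cluster after a call to \Refine, and let $F$ be a set of pairs with at most $d/4$ pairs at each vertex. If $S\subseteq C$ and $|S|,|C\setminus S|\ge d/8$, then
\[
\sum_{\substack{aa'\in\delta(S)\setminus F\\ aa'\text{ inner}}}\left(\frac1{\deg(a)}+\frac1{\deg(a')}\right)\ge\frac d{64}.
\]
\end{lemma}
\begin{proof}
By symmetry assume $|S|\le|C|/2$. For $a\in S$, let $o(a)$ be the number of inner edges of $\delta(S)\setminus F$ at $a$. It suffices to bound $\sum_{a\in S}o(a)/\deg(a)$ from below. We have
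\[
\deg(a)\le o(a)+|S|+d/4\le o(a)+3|S| .
\]
Let $S_1=\{a\in S: o(a)\ge|S|\}$. Each vertex of $S_1$ contributes at least $1/4$, so we are done if $|S_1|\ge d/16$.

Otherwise $S_2=S\setminus S_1$ has size at least $|S|/2\ge d/16$, and at least $d|S_2|$ inner edges leave it. At most $d|S_2|/16$ of them end in $S_1$, and at most $d|S_2|/4$ are in $F$. Hence $\sum_{a\in S_2}o(a)\ge d|S_2|/2\ge d|S|/4$. The vertices of $S_2$ have degree at most $4|S|$, so together they contribute at least $d/16$.
\end{proof}

\subsection{The algorithm for one phase}\label{sub:phase}
Let $(M_0,\phi_0)$ be the given state. The phase computes simple duals $\phi_1,\phi_2,\ldots$. For $t\ge0$ we write $\phi_t=(y^t,z^t)$ and $s_t=w-\phi_t$. Thus $s_0\ge0$. An edge $e$ is \emph{violated} at step $t$ if $s_t(e)<0$.

Each edge has a \emph{budget} $\sigma(e)$, which starts at $1+s_0(e)$ and never decreases. It will be a function of $w(e)$ and of public information, so both ends of $e$ know it. For $b\in\{1,\ldots,R\}$ and $j\in\{0,\ldots,J\}$ define
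\[
X_{b,j}=\{uv:\ \sigma(uv)\le 2^j\text{, and $b$ is the first bit in which $u$ and $v$ differ}\}.
\]
Here $2^J=n^{O(1)}$ is an upper bound on all budgets, which we justify below. These $O(\log^2n)$ graphs are bipartite and only lose edges. Each has its own partition into clusters.

The phase begins with the following independent random choices. For each graph $X_{b,j}$, each vertex orders its $n-1$ edges uniformly at random. For each edge $e$, its smaller end draws $\rho(e)\in\{0,\ldots,R\}$ with $\Pr[\rho(e)\le i]=2^{i-R}$. The rest of the phase is given in Figure~\ref{fig:phase}.

\begin{figure}[t!]
\begin{center}
\fbox{\begin{minipage}{15.3cm}
Set $H=M_0$ and $\sigma=1+s_0$. For $t=1,2,\ldots$ perform the following step.
\begin{itemize}
\item[1.] Call \Refine{} on every graph $X_{b,j}$.
\item[2.] Add the following edges to $H$, and announce the new ones with their weights:
\begin{itemize}
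\item[(a)] for each $X_{b,j}$, its edges that are not inner;
\item[(b)] for each $X_{b,j}$, its $\phi_0$-close inner edges;
\item[(c)] for each $X_{b,j}$ and each vertex of a non-singleton cluster, the first $d$ inner edges in the random order of that vertex;
\item[(d)] each edge $e$ that has been violated exactly $\rho(e)$ times so far.
\end{itemize}
\item[3.] Let $c_t(e)=w(e)$ for $e\in H$, and $c_t(e)=\lfloor\phi_0(e)\rfloor+2\Gamma$ for $e\notin H$. Every node computes the same optimal perfect matching $M_t$ and optimal simple dual $\phi_t\le c_t$ for the weights $c_t$.
\item[4.] Let $r_t=1-\sum_{t'<t}\theta_{t'}$. Each node with a violated edge announces one that minimizes $\sigma(e)/|s_t(e)|$, with its weight. Let $e_t$ be the overall minimizer, and set
\[
\Delta_t=|s_t(e_t)|,\qquad \theta_t=\min\left\{r_t,\ \frac{\sigma(e_t)}{4R\Delta_t}\right\}.
\]
If no edge is violated, set $\theta_t=r_t$.
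\item[5.] If $\theta_t=r_t$, let $\lambda_t$ be the zero dual. Otherwise \emph{assign} the step to the graph $X_{b,j}$ containing $e_t$ with $j$ minimal, and let $C$ be its cluster containing $e_t$. Let $Z_t$ be the sum of $z^0_B+z^t_B$ over the sets $B$ that are large for $C$. Let $\lambda_t$ be the dual with coefficient
\[
\min\left\{1,\frac{\Delta_t}{16Z_t}\right\}\,(z^0_B+z^t_B)
\]
on each such set and zero elsewhere (so $\lambda_t=0$ if $Z_t=0$).
\item[6.] Let $g_t=s_0+|s_t|+\lambda_t$, as a function on edges, and replace $\sigma$ by $\sigma+\theta_tg_t$. Stop if $\theta_t=r_t$.
\end{itemize}
Let $\tau$ be the last step and let $\Phi=\sum_{t=1}^\tau\theta_t(\phi_0+\phi_t-\lambda_t)$. Output $M_\tau$ and an optimal simple dual $\phi'$ for the weights $\lfloor\Phi/2\rfloor$.
\end{minipage}}
\end{center}\vspace{-4mm}
\caption{One phase of the algorithm for $\MWPM(n,W)$. Initially every node has the state $(M_0,\phi_0)$, whose gap is $\Gamma$.}\label{fig:phase}
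\end{figure}

We record some immediate properties. Edges of $H$ are not violated. Hence $e_t$ is inner by rule (a), and the cluster in Item~5 exists. By rule (d), each edge is violated at most $R$ times. For $e\notin H$ we have $\phi_t(e)\le w(e)+2\Gamma$, so $\Delta_t\le2\Gamma$ and
\begin{equation}\label{eq:loss}
\val(\lambda_t)\le\Gamma/8 .
\end{equation}

We have $c_t\ge\phi_0$ everywhere and $c_t>\phi_0+\Gamma$ outside $H$. By (\ref{eq:weak}), a perfect matching not contained in $H$ has $c_t$-weight greater than $\val(\phi_0)+\Gamma\ge w(M_0)$. So $M_t$ is a minimum-weight perfect matching of $H$. Since $H$ grows, the values $\val(\phi_t)=w(M_t)$ are nonincreasing for $t\ge1$ and lie in $[0,w(M_0)]$.

Lemma~\ref{lem:bounded} with $K=W+2\Gamma$ now bounds the coefficients of $\phi_0,\phi_1,\ldots$ by a fixed polynomial in $n$. Since $\sum_t\theta_t\le1$, the budgets are polynomially bounded too.

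\begin{lemma}\label{lem:gap}
If the phase stops, then $(M_\tau,\phi')$ is a state with gap at most $2\Gamma/3$.
\end{lemma}
\begin{proof}
The coefficient of $\lambda_t$ on $B$ is at most $z^0_B+z^t_B$, so $\Phi$ is a dual. Fix an edge $e$ and put $\gamma=\sum_t\theta_tg_t(e)$. Since $\sum_t\theta_t=1$ we have $\gamma\ge s_0(e)$, so the budget of $e$ never exceeds $1+2\gamma$. In each of the at most $R$ steps that violate $e$, Item~4 gives $\theta_t|s_t(e)|\le(1+2\gamma)/(4R)$. Therefore
\[
2w(e)-\Phi(e)=\sum_t\theta_t\big(s_0(e)+s_t(e)+\lambda_t(e)\big)
\ge\gamma-2R\cdot\frac{1+2\gamma}{4R}=-\frac12 .
\]
As $w(e)$ is an integer, $\phi'\le\lfloor\Phi/2\rfloor\le w$.

By (\ref{eq:loss}) we have $\val(\Phi)\ge\val(\phi_0)+w(M_\tau)-\Gamma/8$. By (\ref{eq:weak}) and Lemma~\ref{lem:duality} we have $\val(\phi')\ge\val(\Phi)/2-n/2$. The new gap is thus at most
\[
\frac{w(M_\tau)-\val(\phi_0)}2+\frac\Gamma{16}+\frac n2+1\le\frac{9\Gamma}{16}+\frac n2+1\le\frac{2\Gamma}3 .\qedhere
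\]
\end{proof}

\subsection{The number of steps}\label{sub:steps}
Call a step \emph{short} if $\theta_t<r_t$ and $\theta_t\le1/(128R)$. At most $128R+1$ steps are not short. The next lemma shows that in a short step the function $g_t$ dominates a combination of cuts with two large sides.

\begin{lemma}\label{lem:key}
Consider a short step $t$ assigned to $X_{b,j}$, with cluster $C$. Let $F$ be the set of pairs in $C$ that are $\phi_0$-close or $\phi_t$-close. There are numbers $\mu_S\ge0$, indexed by the sets $S\subseteq C$ with $|S|,|C\setminus S|\ge d/8$, such that $\sum_S\mu_S=\Delta_t/16$ and
\[
\sum_{S:\,f\in\delta(S)}\mu_S\le g_t(f)\qquad\text{for every inner edge $f\notin F$ of $C$.}
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_t$ and $Z=Z_t$. Suppose first that $Z\ge\Delta/16$. The coefficients of $\lambda_t$ then sum to $\Delta/16$. Put the coefficient of each large set $B$ on $S=B\cap C$. The sum for $f$ is $\lambda_t(f)\le g_t(f)$, as required.

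Suppose now that $Z<\Delta/16$. We absorb the blossoms that are not large into the vertex variables. For $i\in\{0,t\}$ and distinct $a,a'\in C$, define the following.
\begin{itemize}
\item $\hat y^i_a$ is $y^i_a$ plus the sum of $z^i_B$ over the sets $B$ with a small side containing $a$.
\item $\zeta_i(aa')$ is the sum of $z^i_B$ over the sets $B$ with a small side containing both $a$ and $a'$.
\item $L_i(aa')$ is the sum of $z^i_B$ over the large sets $B$ with $aa'\in\delta(B)$.
\end{itemize}
Then $\phi_i(aa')=\hat y^i_a+\hat y^i_{a'}-2\zeta_i(aa')+L_i(aa')$. In the present case $\lambda_t=L_0+L_t\le Z$ on the pairs of $C$. Setting $p=\hat y^t-\hat y^0$, we obtain for every pair $f=aa'$ in $C$
\begin{equation}\label{eq:p}
p_a+p_{a'}=s_0(f)-s_t(f)+2\zeta_t(f)-2\zeta_0(f)-L_t(f)+L_0(f).
\end{equation}
We apply this identity to three kinds of edges.

The edge $e_t=uv$ is not in $H$, so by rule (b) it is not $\phi_0$-close. Hence $\zeta_0(e_t)=0$ and
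\begin{equation}\label{eq:one}
p_u+p_v\ge\Delta-Z\ge\tfrac{15}{16}\Delta .
\end{equation}
For an inner edge $f=aa'\notin F$ both terms $\zeta_i(f)$ vanish, and so
\begin{equation}\label{eq:two}
|p_a+p_{a'}|\le g_t(f).
\end{equation}
Suppose in addition that $f\in H$. Then $s_t(f)\ge0$, and $s_0(f)\le\sigma(f)\le2^j$. By the minimality of $j$,
\begin{equation}\label{eq:scale}
\frac{2^j}{8R}<\theta_t\Delta=\frac{\sigma(e_t)}{4R}\le2^j .
\end{equation}
As the step is short, this gives $2^j<\Delta/16$. For such an edge we conclude that
\begin{equation}\label{eq:three}
p_a+p_{a'}\le 2^j+Z\le\Delta/8 .
\end{equation}

The graph $X_{b,j}$ is bipartite. Let $\pi(a)=p_a$ if $a$ agrees with $u$ in bit $b$, and $\pi(a)=-p_a$ otherwise. By (\ref{eq:one}), $\pi(u)-\pi(v)\ge15\Delta/16$. By rule (c) and Lemma~\ref{lem:close}, each of $u$ and $v$ has at least $3d/4$ inner edges in $H\setminus F$. By (\ref{eq:three}), the other ends of these edges satisfy $\pi\ge\pi(u)-\Delta/8$ in the case of $u$, and $\pi\le\pi(v)+\Delta/8$ in the case of $v$.

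There is therefore an interval $I$ of length $\Delta/16$ such that, for every $x\in I$, both $S_x=\{a\in C:\pi(a)>x\}$ and $C\setminus S_x$ have at least $3d/4$ vertices. Let $\mu_S$ be the length of $\{x\in I:S_x=S\}$. The sum for an inner edge $f=aa'\notin F$ is at most $|\pi(a)-\pi(a')|=|p_a+p_{a'}|$, and (\ref{eq:two}) completes the proof.
\end{proof}

\begin{proposition}\label{prop:steps}
The phase stops after at most $\tau_{\max}=O(n\log^4n/d)$ steps.
\end{proposition}
\begin{proof}
Consider any finite number of initial steps, and fix a graph $X_{b,j}$. Let $\deg_t$ denote its degrees after Item~1 of step $t$. Define
\[
P_t=\sum_{a\in V}\ \sum_{\substack{f\ni a\\ f\text{ inner at step }t}}\frac{\min\{\theta_tg_t(f),2^j\}}{\deg_t(a)} .
\]

Let $t$ be a short step assigned to $X_{b,j}$, and take $F$ and $\mu$ from Lemma~\ref{lem:key}. By that lemma and (\ref{eq:scale}), the numerator for an inner edge $f\notin F$ of $C$ is at least $\theta_t\sum_{S:f\in\delta(S)}\mu_S$. By Lemma~\ref{lem:close}, the set $F$ has at most $d/4$ pairs at each vertex. Applying Lemma~\ref{lem:cut} to each $S$ gives
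\begin{equation}\label{eq:lower}
P_t\ge\frac{\theta_t\Delta_t}{16}\cdot\frac d{64}\ge\frac{2^jd}{2^{13}R}.
\end{equation}

For the upper bound, fix a vertex $a$. Its set of inner edges only shrinks, so we can list these edges as $f_1,f_2,\ldots$ in such a way that at every step the inner ones form an initial segment. While $f_i$ is inner we have $\deg_t(a)\ge i$. At the start of the last step in which $f_i$ is inner, its budget is at most $2^j$. Its numerators in the earlier steps thus sum to at most $2^j$, and all its numerators sum to at most $2^{j+1}$. Hence
\[
\sum_tP_t\le n\sum_{i=1}^{n}\frac{2^{j+1}}i\le2^{j+1}n(1+\ln n).
\]
By (\ref{eq:lower}), only $O(n\log^2n/d)$ short steps are assigned to $X_{b,j}$. Summing over the $O(\log^2n)$ graphs proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:weighted}}
It remains to bound $|H|$. The duals depend on the random choices, which are reused throughout the phase. We handle this by a union bound over all possible executions.

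\begin{lemma}\label{lem:size}
With high probability, $|H|=\tilde O(nd+n\tau_{\max})$ at the end of the phase.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:refine} and~\ref{lem:close}, rules (a) and (b) add $O(nd\log^3n)$ edges.

Fix $w$ and $(M_0,\phi_0)$. The \emph{history} of an execution lists, for each step $t$, the partitions after Item~1 and the dual $\phi_t$. It determines the budgets, the inner edges and the violated edges at all steps. A simple dual with polynomially bounded coefficients is described by $O(n\log n)$ bits, and so is a partition. There are thus at most $2^L$ possible histories with at most $\tau_{\max}$ steps, where $L=O(\tau_{\max}n\log^3n)$. Fix one of them. The probabilities below are not conditioned on it.

For rule (c), take the lists $f_1,f_2,\ldots$ from the proof of Proposition~\ref{prop:steps}, which can be chosen as functions of the history. If the rule selects $f_i$, then $f_i$ is among the first $d$ of $f_1,\ldots,f_i$ in the random order. This event has probability $\min\{1,d/i\}$. These events are mutually independent, because the successive relative ranks in a random permutation are independent. The number $N_c$ of those that occur, over all graphs and vertices, therefore satisfies
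\[
\mathbb E[2^{N_c}]\le\exp(O(nd\log^3n)).
\]

For rule (d), let $\nu(e)\le R$ be the number of violations of $e$ in the history. The history can occur only on the event $\mathcal E$ that $\rho(e)\ge\nu(e)$ for all $e$. When it occurs, the rule adds only edges with $\rho(e)=\nu(e)$. Let $N_d$ be the number of such edges. By independence,
\[
\mathbb E[2^{N_d}\mathbf 1_{\mathcal E}]=\prod_e\big(\Pr[\rho(e)>\nu(e)]+2\Pr[\rho(e)=\nu(e)]\big).
\]
If $\nu(e)\ge1$ then $\Pr[\rho(e)=\nu(e)]=\Pr[\rho(e)<\nu(e)]$, and the factor is $1$. If $\nu(e)=0$ the factor is $1+2^{-R}\le1+1/n$. The product is thus at most $\exp(n/2)$.

By Markov's inequality there is a threshold $x=O(nd\log^3n+L)$ such that, with probability at most $2^{-L-n}$, this history occurs and $N_c+N_d>x$. A union bound over the histories completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:phase}]
The output is correct by Lemma~\ref{lem:gap}. By Proposition~\ref{prop:steps} and Lemma~\ref{lem:refine}(ii), there are $\tilde O(n/d)$ steps and iterations of \Refine. Each uses $\tilde O(1)$ batches and $\tilde O(n)$ words, apart from the edges added to $H$. With fresh randomness for each of them, all the cut estimates are correct with high probability. By Lemma~\ref{lem:size} the total number of words is $\tilde O(nd+n^2/d)$. The claim follows since $d=\Theta(\sqrt n)$.
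\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weighted}]
Multiply all the weights, and $W$, by $16n$. Start from any perfect matching and the zero dual, and apply Proposition~\ref{prop:phase} until the gap is less than $16n$. This takes $O(\log n)$ phases. By (\ref{eq:weak}), the weight of the final matching exceeds the optimum by less than $16n$. All weights are multiples of $16n$, so the matching is optimal.
\end{proof}

\section{Maximum Matchings via Matrix Multiplication}\label{sec:unweighted}
We now prove Theorem~\ref{th:unweighted}. Let $\field$ be a field of characteristic three whose order is a sufficiently large polynomial in $n$. Matrices have dimensions $O(n)$, and their rows and columns are spread evenly over the nodes. A product costs $n^{1-2/\omega+o(1)}$ rounds \cite{CH15}. By the Schwartz--Zippel lemma, a nonzero polynomial of degree $O(n^2)$ is nonzero at a random point with high probability.

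The first lemma is the usual Krylov--Hankel method \cite{KP91,Eberly07}. The bound for the rank already appears in \cite{LG16}.

\begin{lemma}\label{lem:inverse}
The rank of a matrix $A$, and its inverse if it exists, can be computed with high probability in $n^{1-2/\omega+o(1)}$ rounds.
\end{lemma}
\begin{proof}
Let $A$ be square of order $m$. Choose a random matrix $Q$, a random row $u$ and a random column $v$, and put $Y=QA$. Let $K$ have columns $Y^iv$ and let $K'$ have rows $uY^i$, for $0\le i<m$. Repeated squaring gives $K$, $K'$ and the Hankel matrix $K'YK=(uY^{i+j+1}v)_{i,j}$ with $O(\log n)$ products. The Hankel matrix is determined by $2m-1$ entries, which are announced.

If $A$ is singular then so is $K'YK$. Otherwise $\det(K'YK)$ is a nonzero polynomial in $Q,u,v$, as one sees by making $Y$ a cyclic shift and $u^T=v$ a unit vector. In this case every node inverts $K'YK$ locally, and $A^{-1}=K(K'YK)^{-1}K'Q$.

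For random matrices $U'$ with $r$ rows and $U$ with $r$ columns, $U'AU$ is singular if $r$ exceeds the rank of $A$, and is invertible with high probability otherwise. Binary search gives the rank.
\end{proof}

\begin{lemma}\label{lem:laurent}
Let $A(x)$ be a square matrix of polynomials of degree at most one, with $A(1)$ invertible. The coefficients of $x^{-1}$ and $x^0$ in the Laurent expansion of $A(x)^{-1}$ at zero can be computed with high probability in $n^{1-2/\omega+o(1)}$ rounds.
\end{lemma}
\begin{proof}
Let $m$ be the order and let $N=A(1)^{-1}A(0)$, so that $A(x)=A(1)(N+x(I-N))$. Let $D=N^m$. The space is the direct sum of the kernel of $D$, on which $N$ is nilpotent, and the image of $D$, on which $N$ is invertible. Let $\Pi$ be the projection onto the kernel along the image.

Both $D$ and $D^2$ have the same rank $r$. For random $U'$ with $r$ rows and $U$ with $r$ columns, $U'D^2U$ is thus invertible with high probability, and then
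\[
I-\Pi=DU(U'D^2U)^{-1}U'D .
\]
Indeed, the right-hand side is idempotent and has the same image and kernel as $D$.

On the image of $D$, the inverse of $N+x(I-N)$ is a power series with constant term $N^{-1}$. On the kernel it is the finite sum $\sum_{i\ge0}(-N)^i(I-N)^{-i-1}x^{-i-1}$. The two coefficients are therefore
\[
(I-N\Pi)^{-1}\Pi A(1)^{-1}\qquad\text{and}\qquad(N+\Pi)^{-1}(I-\Pi)A(1)^{-1}.
\]
They are obtained with $O(\log n)$ products and $O(1)$ uses of Lemma~\ref{lem:inverse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unweighted}]
The size $\nu$ of a maximum matching is, with high probability, half the rank of a random evaluation of the Tutte matrix \cite{Lovasz79}. Add $n-2\nu$ simulated vertices, each adjacent to all the original ones. It now suffices to find a perfect matching in a graph that has one.

We repeat the following iteration. Give each edge an independent uniform weight $w_e\in\{0,1\}$, and call a perfect matching \emph{light} if it has minimum weight. Delete the edges that lie in no light matching. Output the edges that lie in all light matchings, and delete their ends. The remaining graph still has a perfect matching.

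An edge $e$ survives only if the best matching containing $e$ and the best matching avoiding $e$ have equal weight. Once the other weights are fixed, this holds for at most one value of $w_e$. Each edge thus survives with probability at most $1/2$. After $O(\log n)$ iterations no edge remains with high probability, and then no vertex remains.

To implement an iteration, choose random $t_e\in\field$. Let $A(x)$ be the skew-symmetric matrix with $A(x)[u,v]=t_ex^{w_e}$ for each edge $e=uv$ with $u<v$, and with zeros on non-edges. Its Pfaffian $P(x)$ has one signed term $x^{w(M)}\prod_{e\in M}t_e$ for each perfect matching $M$. In particular $A(1)$ is invertible with high probability. Let $P_e(x)$ be the sum of the terms containing $t_e$. Differentiating $\det A=P^2$ with respect to $t_e$ gives
\[
P_e(x)/P(x)=t_e\,x^{w_e}A(x)^{-1}[v,u].
\]
Lemma~\ref{lem:laurent} thus gives the constant term of $P_e/P$ for all edges at once.

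Let $k$ be the weight of a light matching. With high probability, each of the coefficients of $x^k$ in $P$, $P_e$ and $P-P_e$ vanishes only if it vanishes as a polynomial in the $t$'s. The constant term of $P_e/P$ is then $0$ exactly when $e$ lies in no light matching, and $1$ exactly when it lies in all of them.
\end{proof}

\section{Applications to Graph-Theoretic Problems}\label{sec:appli}
\subsection{Joins and tours}
For a set $T$ of vertices of even size, a $T$-join is a set of edges whose vertices of odd degree are exactly those of $T$. When $T$ is the set of odd-degree vertices of the graph, a minimum-weight $T$-join is the set of edges that an optimal Chinese postman tour traverses twice.

\begin{corollary}\label{cor:join}
For positive integer weights bounded by $n^{O(1)}$, the following can be computed with high probability in $\tilde O(\sqrt n)$ rounds in the congested clique model: a minimum-weight $T$-join of a connected undirected graph, and a $3/2$-approximate traveling salesman tour of a metric.
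\end{corollary}
\begin{proof}
A minimum $T$-join is obtained by taking a minimum-weight perfect matching of $T$ for the shortest-path distances, and then the symmetric difference of the corresponding shortest paths \cite{EJ73}. Distances and routing tables are computed in $\tilde O(n^{1/3})$ rounds \cite{CH15}. We apply Theorem~\ref{th:weighted} after pairing up the vertices outside $T$ by isolated edges, with one simulated vertex if $n$ is odd. Each node then sends to every node $v$ its next hop towards $v$. One end of each matched pair now knows the whole path, and tells each vertex on it which path edges are incident to that vertex. Every node keeps the incident edges that were reported an odd number of times.

For the tour, Bor\r{u}vka's algorithm makes a minimum spanning tree public with $O(\log n)$ batches of $O(n)$ words. Theorem~\ref{th:weighted} makes public a minimum-weight perfect matching of its odd-degree vertices. Every node can then build Christofides' tour \cite{Christofides76} locally.
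\end{proof}

\subsection{Weighted matchings in the CONGEST model}
In the CONGEST model, messages travel only along the edges of the input graph.

\begin{corollary}
In a connected $n$-vertex graph with integer weights of absolute value $n^{O(1)}$, both problems of Theorem~\ref{th:weighted} can be solved with high probability in $\tilde O(n^{3/2})$ rounds of the CONGEST model.
\end{corollary}
\begin{proof}
In $O(n)$ rounds the nodes build a spanning tree and number themselves. Pipelining along the tree delivers a batch of $N$ words in $O(N+n)$ rounds. The complete version of Theorem~\ref{th:weighted} gives the bound.
\end{proof}

\end{document}
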